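# Equilibrium Learning in Distributionally Robust Linear Markov Games Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-weighted regression gives the optimal horizon dependence in linear MDPs. Zheng and Lin (2025) leave open whether it extends to robust general-sum linear Markov games, where value estimates are not monotone. We show that, without a coverage assumption, the obstacle is information-theoretic: backward induction cannot be parallelized. Let $L=\lfloor\min\{H,1/\sigma\}\rfloor$, where $H$ is the horizon and $\sigma$ the uncertainty level. A learner with a simulator and at most $cL/\log^4L$ rounds of adaptivity needs $\tilde\Omega(L^{9/2}/\varepsilon^2)$ samples to find a Markov $\varepsilon$-coarse correlated equilibrium (CCE) of an $L$-player game, even with feature dimension $d=O(\log^2L)$. For $\sigma=0$, we show that $2H$ rounds and $\tilde O(\mathrm{poly}(d)H^4/\varepsilon^2)$ samples suffice for any number of players. Hence $\tilde\Theta(H)$ rounds are necessary and sufficient for the single-agent horizon dependence. Online learners meet the same obstacle already with two players, and need $\tilde\Omega(L^{7/2}/\varepsilon^2)$ episodes.

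## 1 Introduction

In a distributionally robust Markov game, players train in a nominal environment and are evaluated under the worst transition kernel near it. Zheng and Lin (2025) gave the first online algorithm for such games with linear features. Under conditions that make the features well covered, its regret is $\tilde O(dH\min\{H,1/\sigma\}\sqrt K)$. They propose to improve the dependence on $H$ by variance weighting, and note that the monotone value estimates required by this technique are unavailable in games.

**Variance depends on later play.** The most informative samples at step $h$ are those under which the value function of step $h+1$ has low variance. In an MDP, a rough model determines this function approximately, so the sampling at all steps can be planned together. In a general-sum game, a tiny change of payoffs can move the equilibrium values by a large amount (Xie et al., 2020). The right samples at step $h$ may then remain unknown until the later steps have been solved accurately. This leads to the following question.

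> *Must the steps of a general-sum linear Markov game be learned one after another, and what does it cost a learner that cannot do so?*

**Our main contributions.**

- We show that almost $L$ rounds of adaptivity are needed. With fewer, the sample complexity is $\tilde\Omega(L^{9/2}/\varepsilon^2)$ even with a simulator (Theorem 5.1).
- For $\sigma=0$, we give a $2H$-round algorithm whose sample complexity scales as $H^4/\varepsilon^2$ and does not depend on the number of players (Theorem 5.2). This locates the threshold in the number of rounds up to logarithms.
- We show that online learners need $\tilde\Omega(L^{7/2}/\varepsilon^2)$ episodes with two players, known rewards, a fixed initial state and free exploration (Theorem 5.3). Two-player zero-sum games need only $\tilde O(d^2H^3/\varepsilon^2)$ for small $\varepsilon$.

## 2 Related work

### 2.1 Robust linear MDPs and Markov games

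Liu, Wang and Xu (2024) apply variance weighting to $d$-rectangular robust MDPs. Zheng and Lin (2025) treat games under the vanishing minimal value assumption of Lu et al. (2024). Gai and Shi (2026) address the curse of multiagency in robust linear games, and Ghosh, Atia and Wang (2026) consider general function classes.

### 2.2 Linear Markov games

The minimax regret of linear MDPs is $\tilde\Theta(d\sqrt{H^3K})$ (He et al., 2023). With a simulator, Kitamura et al. (2023) reach the optimal discounted rate with a constant number of sampling designs. Li, Di, Zhao and Gu (arXiv:2612.45316) show that standard equilibrium backups cannot be monotone, and nevertheless attain $\tilde O(d\sqrt{H^3K}+d^6H^5)$ in two-player zero-sum games. For general-sum games, Cisneros-Velarde and Koyejo (2023) give $\tilde O(\sqrt{d^3H^5K})$. The lower bound that Zheng and Lin list for this case is the single-agent one.

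### 2.3 Sources of the techniques

Hashing along a depth-robust graph to force sequential work is due to Mahmoody, Moran and Vadhan (2013). Our second graph is in the spirit of Cohen and Pietrzak (2018). Gates are embedded in turn-based stochastic games by Daskalakis, Golowich and Zhang (2023) and by Jin, Muthukumar and Sidford (2023).

To control mixed strategies, we combine the hidden path of Hirsch, Papadimitriou and Vavasis (1989), the shifted sampling of Chen, Deng and Teng (2009), and the purification of Deligkas et al. (2022). Repeated use of a hard two-dimensional instance also appears in Gao et al. (2024).

**Notation.** The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide logarithms.

## 3 Preliminaries

### 3.1 $d$-Rectangular robust linear Markov game

We use the model of Zheng and Lin, with finite state and action spaces of arbitrary size. A known feature $\phi(s,\mathbf a)$ lies in the probability simplex of $\mathbb R^d$. The rewards $r_{i,h}=\langle\phi,\eta_{i,h}\rangle\in[0,1]$ are known. The nominal kernel is $P_h=\sum_j\phi_j\mu_{h,j}$, where the *factors* $\mu_{h,j}$ are unknown distributions. For a Markov joint policy $\pi$,

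$$Q^{\pi,\sigma}_{i,h}=r_{i,h}+\sum_j\phi_j\inf_{D_{\rm TV}(\mu,\mu_{h,j})\le\sigma}\mathbb E_\mu V^{\pi,\sigma}_{i,h+1},\qquad V^{\pi,\sigma}_{i,h}(s)=\mathbb E_{\mathbf a\sim\pi_h(s)}Q^{\pi,\sigma}_{i,h}(s,\mathbf a).$$

The game has *vanishing minimal value* if $\min_sV^{\pi,\sigma}_{i,h}(s)=0$ for all $i,h,\pi$, while the value of the initial state $s_1$ is positive. It is *turn-based* if at each state the feature depends on the action of at most one player.

### 3.2 Solution concept and data collection

Let
$$\mathrm{gap}_i(\pi)=\max_{\pi_i'}V_{i,1}^{\pi_i'\times\pi_{-i},\sigma}(s_1)-V_{i,1}^{\pi,\sigma}(s_1).$$
A Markov joint policy is an *$\varepsilon$-CCE* if all its gaps are at most $\varepsilon$. In a turn-based game, correlation has no effect and all gaps are nonnegative.

An *$R$-round learner* adaptively submits $R$ lists of triples $(h,s,\mathbf a)$ and receives an independent nominal next state for each triple. An *online learner* plays $K$ nominal episodes from $s_1$ and may adapt at every step. Both output a Markov joint policy. If the online learner plays $\pi^1,\dots,\pi^K$, then $\mathrm{Regret}(K)=\max_i\sum_k\mathrm{gap}_i(\pi^k)$.

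## 4 Linear Markov games that run programs

### 4.1 Programs with faulty lookups

A *program* has $O(\log^2L)$ registers, initially $0$, and possibly some write-once *cells*. All hold numbers in $[0,1]$, and we call $0$ and $1$ Boolean. The program has a margin $\theta$ with $L^{-C}\le\theta\le L^{-2}$, an address length $p=O(\log L)$, and at most $L/10$ instructions. Each instruction writes its result to a location other than its inputs.

- **Average.** The result is a given convex combination of two registers.
- **Threshold.** An affine form $f=c_0+\sum_jc_jz_j$ in the registers is given, with $|c_0|+\sum_j|c_j|\le1$. The result is $1$ if $f\ge\theta$, is $0$ if $f\le-\theta$, and is arbitrary otherwise.
- **Store or load.** A register is copied to a fresh cell, or a written cell to a register. Boolean values are copied exactly. Otherwise the result is arbitrary.
- **Lookup.** The instruction has its own table $b:\{0,1\}^p\to\{0,1\}$ and $p$ pairs of input registers $(z_j^0,z_j^1)$. Its result is arbitrary.

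A *run* is a sequence of results that obeys these rules. We use only programs in which $\min(z_j^0,z_j^1)=0$ at every lookup of every run. A lookup is *addressed to* $a\in\{0,1\}^p$ if $z_j^{a_j}=1$ for all $j$. It is a *fault* if it is addressed to $a$ and its result differs from $b(a)$.

### 4.2 The game of a program

We first build a non-robust game with horizon $L$ and rewards in $[-1,1]$. Put
$$r=\lfloor\tfrac12\log_2L\rfloor,\quad M=2^r,\quad q=\frac1{1000L},\quad \rho=Mq,\quad g=\frac1{2p},\quad \tau=\frac{\theta\,2^{-p}}{L^2},$$
and fix a bias $0<\delta\le\tau$. Each lookup also has a known map $\psi:\{0,1\}^p\to\{0,1\}^r$, and $\psi(a)$ is the *class* of address $a$. Only the tables are unknown to the learner.

The players are $1$, $2$, and one *owner* for each cell. Every state carries its step index. The *named states* are main, bypass, store, test, feeder, sink, and one state for each register. Unless stated otherwise, a named state moves to its copy at the next step and pays nothing.

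Play starts at the feeder, which moves to main with probability $1/2$ at step 1. At each later step, with probability $1/L$, it moves to a uniformly random named state. Player 1 earns $1$ at main at every step $h>L/2$.

From step 3 on, each instruction occupies a *slot* of four steps $h,\dots,h+3$. The slots appear in **reverse program order**, and they end before step $L/2$.

**Average.** At step $h$, the output register moves to the two input registers with the given weights.

**Threshold, load and lookup.** At step $h$, player 1 chooses $y\in\{0,1\}$ at the output register, and player 2 is paid $y$. Play moves to test with probability $\tau y$, and otherwise to the sink.

At test, a *tester* chooses $y'\in\{0,1\}$, and player 1 is paid $2y'-1$. With probability $\tau$ the next state is drawn from $\nu_{y'}$, and otherwise it is the sink.

| Instruction | Tester | $\nu_1$ | $\nu_0$ |
|---|---|---|---|
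| Threshold | player 2 | mass $\max(c_j,0)$ on $z_j$ | mass $\max(-c_j,0)$ on $z_j$ |
| Load | the cell's owner | store | sink |
| Lookup | player 2 | main | bypass |

For a threshold, the remaining mass goes to the sink, and $y'=1$ also pays the tester $\tau c_0$.

**Store.** At step $h$, player 2 chooses $y\in\{0,1\}$ at the store state. The owner is paid $2y-1$ and player 2 is paid $\tau(1-y)/2$. With probability $\tau$, play moves to the input register if $y=1$ and to the sink if $y=0$. Otherwise it stays at store.

**The main state during a lookup.** At step $h+2$, player 1 chooses $(u,x)\in\{0,1\}^r\times\{0,1\}$, and player 2 is paid $(2x-1)g/(10L)$. The next state is a *signal* $(v,\xi)$, where $v\in\{0,1\}^r$ and $\xi$ has one sign $\xi_a$ for each address. Its density with respect to the uniform law is

$$(1-\rho)\frac{2\,\mathrm{dist}(u,v)}r+\rho\Big(1-\delta\sum_{a:\psi(a)=v}(-1)^{x+b(a)}\xi_a\Big),\tag{1}$$

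where dist is the Hamming distance. This density lies in $[\rho/2,2]$, and $\Pr(v=u)=q$.

At a signal, player 2 may *pass*, which returns play to main. She may instead *claim* an address $a$ with $\psi(a)=v$ and $\xi_a=1$. A claim costs her $1-g$ and moves play to $z_j^{a_j}$ for a uniform $j\in[p]$. Inadmissible claims count as passes. The bypass moves to main at step $h+3$.

**About the features.** Give one coordinate to each named state and binary action, reusing the coordinates across steps. Passing has one coordinate. A claim of $a$ averages the coordinates $(j,a_j)$, of which there are $2p$ in all.

For (1), use $4r$ coordinates $(i,e,x)$. The factor of $(i,e,x)$ is (1) with $\mathrm{dist}(u,v)/r$ replaced by $\mathbf 1\{v_i=e\}$. The action $(u,x)$ averages the coordinates $(i,1-u_i,x)$ over $i\in[r]$. Coordinates unused at a step lead to the sink and pay nothing. Rewards and transitions are then linear, the game is turn-based, and $d=O(\log^2L)$.

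**Why the order matters.** Informally, if a lookup is addressed to $a$, player 2 claims $a$ whenever she can. Player 1 avoids this best with $u=\psi(a)$ and $x=b(a)$, and the tester copies $x$ into a register. Learning $b(a)$ takes about $L/\delta^2$ samples at $u=\psi(a)$, and about $\sqrt L$ times as many at other $u$. The address $a$ is itself determined by play later in the episode.

**Technical consideration.** A plain chain of lookups would not be hard. An approximate equilibrium can afford occasional faults, which cut the chain. It can also keep players indifferent, so that addresses are not Boolean and lookups are unconstrained. The programs of Appendix B.1 withstand both.

## 5 Theoretical results

Let $\sigma\in[0,1]$ and $L=\lfloor\min\{H,1/\sigma\}\rfloor$, with $1/0=\infty$. Let $\mathcal G_n$ be the class of turn-based robust linear Markov games with at most $n$ players, horizon $H$, uncertainty level $\sigma$, vanishing minimal value and $d\le C\log^2L$.

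**Theorem 5.1 (Few rounds).** Let $L\ge C$ and $0<\varepsilon\le L^{-C}$. Suppose a learner uses at most $cL/\log^4L$ rounds and at most
$$\frac{cL^{9/2}}{\varepsilon^2\log^{14}L}$$
samples. Then on some game in $\mathcal G_L$, its output fails to be an $\varepsilon$-CCE with probability at least $9/10$.

**Theorem 5.2 (Linearly many rounds).** Let $\sigma=0$ and $\varepsilon,\delta_0\in(0,1)$. There is a $2H$-round learner that outputs an $\varepsilon$-CCE of any linear Markov game with probability at least $1-\delta_0$, using
$$\mathrm{poly}(d)\,\frac{H^4}{\varepsilon^2}\log\frac{2H}{\delta_0}$$
samples. The bound does not depend on the numbers of players, states or actions.

**An all-or-nothing threshold.** The rate $H^4/\varepsilon^2$ cannot be improved even for tabular MDPs (see Li, Chi, Wei and Chen, 2022). For $\sigma=0$, the two theorems show that attaining it takes $\tilde\Theta(H)$ rounds. The loss is not gradual: the exponent of $H$ is still at least $9/2$ with $cH/\log^4H$ rounds.

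An online learner adapts freely, but it must spread its samples evenly over the steps. This is enough to cause the same loss.

**Theorem 5.3 (Online learning).** Let $L\ge C$ and $0<\varepsilon\le L^{-C}$. Suppose an online learner uses at most $cL^{7/2}/(\varepsilon^2\log^{10}L)$ episodes. Then on some game in $\mathcal G_2$, its output fails to be an $\varepsilon$-CCE with probability at least $9/10$.

**Corollary 5.4.** If $L\ge C$ and $K\ge L^C$, every online learner has
$$\mathbb E\,\mathrm{Regret}(K)\ge cL^{7/4}\sqrt K/\log^5L$$
on some game in $\mathcal G_2$.

**Discussion on the lower bounds.** For $\sigma\le1/H$, Corollary 5.4 rules out every guarantee of the form $\tilde O(\mathrm{poly}(d,n)\sqrt{H^3K})+\mathrm{poly}(d,n,H)$. In particular, the rate $\sqrt{d^2H^3K}$ in Table 1 of Zheng and Lin is not the minimax rate of general-sum linear games. The zero-sum result of Li, Di, Zhao and Gu also cannot be extended to two-player general-sum games.

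Our instances do not satisfy the coverage conditions of Zheng and Lin's Corollary 5.3, so we do not exclude a better rate under those conditions. The lower bounds concern Markov policies, as in their paper. We do not prove that the exponents $9/2$ and $7/2$ are attained.

## 6 Conclusion

The instability of equilibria has a statistical cost that no choice of regression weights removes. For $\sigma=0$, a learner with a simulator avoids this cost by solving the game one step at a time. A learner with somewhat fewer rounds, or with only episodic access, pays a further factor $\tilde\Omega(\sqrt H)$. Theorem 5.1 uses many players, and we leave open the exact number of rounds needed with two.

## References

- Alwen, Blocki and Pietrzak (2017). Depth-robust graphs and their cumulative memory complexity. EUROCRYPT.
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
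- Chen, Deng and Teng (2009). Settling the complexity of computing two-player Nash equilibria. JACM.
- Cisneros-Velarde and Koyejo (2023). Finite-sample guarantees for Nash Q-learning with linear function approximation. arXiv:2303.00177.
- Cohen and Pietrzak (2018). Simple proofs of sequential work. EUROCRYPT.
- Daskalakis, Golowich and Zhang (2023). The complexity of Markov equilibrium in stochastic games. COLT.
- Deligkas, Fearnley, Hollender and Melissourgos (2022). Pure-Circuit: strong inapproximability for PPAD. FOCS.
- Erdős, Graham and Szemerédi (1975). On sparse graphs with dense long paths. Comput. Math. Appl. 1, 365–369.
- Gai and Shi (2026). Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.
- Gao, Roghani, Rubinstein and Saberi (2024). Hardness of approximate Sperner and applications to envy-free cake cutting. FOCS.
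- Ghosh, Atia and Wang (2026). Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048.
- He, Zhao, Zhou and Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- Hirsch, Papadimitriou and Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. J. Complexity.
- Jin, Muthukumar and Sidford (2023). The complexity of infinite-horizon general-sum stochastic games. ITCS.
- Kitamura et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs. ICML.
- Li, Chi, Wei and Chen (2022). Minimax-optimal multi-agent RL in Markov games with a generative model. NeurIPS.
- Li, Di, Zhao and Gu. Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316.
- Liu, Wang and Xu (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.
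- Lu, Zhong, Zhang and Blanchet (2024). Distributionally robust reinforcement learning with interactive data collection. NeurIPS.
- Mahmoody, Moran and Vadhan (2013). Publicly verifiable proofs of sequential work. ITCS.
- Xie, Chen, Wang and Yang (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT.
- Zheng and Lin (2025). Distributionally robust online Markov game with linear function approximation. arXiv:2511.07831.

## Appendix A. Proof of Main Theorems

### A.1 Proof of Theorems 5.1 and 5.3

Throughout, $L$ is large and $\varepsilon\le L^{-C}$ for a large constant $C$. We use four lemmas, which are proved in Appendix B.

The lookups of our programs are partitioned into *groups* of size $\kappa=10p$. Each group belongs to one of at most $L$ *nodes*, and node $t$ has a random function $O_t:\{0,1\}^p\to\{0,1\}$. Tables are *consistent* if, in each group of node $t$, their XOR equals $O_t$. The hard distribution draws the $O_t$, then uniformly random consistent tables, and independent uniformly random maps $\psi$.

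A *query algorithm* works in rounds. In each round it asks for values $O_t(a)$. It may also *open* nodes, which reveals their entire functions.

**Lemma A.1 (Hard programs).** There are an integer $D=\Theta(L/\log^4L)$ and Programs I and II, the second without cells, with the following property. Suppose a query algorithm uses fewer than $D$ rounds and at most $L^2/2$ queries. Suppose it opens at most $D/2$ nodes in Program I, or none in Program II. Then the probability that it outputs a run having at most $D/6$ faults for some consistent tables is at most $1/50$.

Set
$$\delta=\frac{4\cdot10^5\,\varepsilon}D,\qquad N=\Big\lfloor\frac1{24\delta^2}\Big\rfloor,\qquad T_0=\frac{MN}{100qr^2}=\Theta\Big(\frac{L^{7/2}}{\varepsilon^2\log^{10}L}\Big).$$

**Lemma A.2 (Equilibria give runs).** There is a map, not depending on the tables, that sends every $\varepsilon$-CCE of the game of a program to a run with at most $D/6$ faults.

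**Lemma A.3 (Samples give queries).** Each of the following learners can be emulated by a query algorithm within the limits of Lemma A.1, up to an event of probability $1/50$:

(a) for Program I, a learner with fewer than $D$ rounds and at most $DT_0$ samples;

(b) for Program II, an online learner with at most $T_0$ episodes.

**Lemma A.4 (Robust embedding).** The $n$-player game of a program can be converted into a game in $\mathcal G_n$. The conversion multiplies all gaps by a factor of at least $1/6$. Nominal samples and episodes of the new game can be generated from those of the old game.

*Proof of the theorems.* Emulate the learner by Lemma A.3 and apply the map of Lemma A.2 to its output. By Lemma A.1, the learner finds an $\varepsilon$-CCE with probability at most $1/25$ under the hard distribution. Hence the same bound holds on some fixed game.

The game of Program I has at most $L$ players, and that of Program II has two. Lemma A.4 transfers both bounds to robust games with accuracy $\varepsilon/6$. Adjusting the constants completes the proof. ∎

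### A.2 Proof of Corollary 5.4

Output one of $\pi^1,\dots,\pi^K$ uniformly at random. Both gaps are nonnegative, so the expected larger gap is at most $2\,\mathbb E\,\mathrm{Regret}(K)/K$. Apply Theorem 5.3 with $\varepsilon^2=cL^{7/2}/(K\log^{10}L)$. It gives $\mathbb E\,\mathrm{Regret}(K)\ge0.45K\varepsilon$. ∎

### A.3 Proof of Theorem 5.2

**Algorithm.** Write $x=(s,\mathbf a)$ and $\alpha=\varepsilon/(12H^{3/2})$. We work backward from $\hat V_{i,H+1}=0$. At step $h$, let $\mathcal F$ be the span of the $d$ coordinates of $s\mapsto\mathbb E_{\mathbf a\sim\pi_{h+1}(s)}\phi(s,\mathbf a)$, with $\mathcal F=\{0\}$ for $h=H$. We maintain $\hat V_{i,h+1}\in\mathcal F$ for all $i$. This is why the number of players does not enter. Each use of Lemma C.2 below is given failure probability $\delta_0/(2H)$.

In the first round, apply Lemma C.2 with accuracy $1/(8H)$ to all pairs $(x,f)$ and $(x,f^2)$ with $f\in\mathcal F$ and $\|f\|_\infty\le1$. These functions lie in a space of dimension at most $d+d^2$. By homogeneity, we obtain the variance $\mathrm{Var}_xf$ under $P_h(\cdot|x)$ to within $\|f\|_\infty^2/(2H)$, for all $x$ and all $f\in\mathcal F$. Add $3\|f\|^2_\infty/(2H)$ to the estimate and call the sum $s_x(f)^2$. Then
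$$\mathrm{Var}_xf+\|f\|_\infty^2/H\le s_x(f)^2\le\mathrm{Var}_xf+2\|f\|_\infty^2/H.$$

In the second round, apply Lemma C.2 with accuracy $\alpha$ and $B=\sqrt H$ to the pairs with $s_x(f)\le1$. By homogeneity, the resulting linear functional satisfies
$$|\Lambda(\phi(x)\otimes f)-P_hf(x)|\le\alpha\,s_x(f)\qquad\text{for all }x\text{ and all }f\in\mathcal F.\tag{2}$$

Set $\hat Q_{i,h}(x)=r_{i,h}(x)+\Lambda(\phi(x)\otimes\hat V_{i,h+1})$. Let $\pi_h(s)$ be a CCE of the matrix game $(\hat Q_{i,h}(s,\cdot))_i$, and let $\hat V_{i,h}=\mathbb E_{\pi_h}\hat Q_{i,h}$. Since $\hat Q_{i,h}$ is linear in $\phi$, the invariant is preserved. Each step uses $\mathrm{poly}(d)H^3\varepsilon^{-2}\log(2H/\delta_0)$ samples.

**Analysis.** Fix a player, drop her index, and let $e_h=\hat Q_h-r_h-P_h\hat V_{h+1}$. By (2), $|e_h|\le2\alpha\|\hat V_{h+1}\|_\infty$. Induction gives $\|\hat V_h\|_\infty\le2H$, and so $|e_h|\le1$.

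Follow a policy $\pi'$ that is either $\pi$ or a deviation of this player. The CCE property gives
$$\hat V_h(s)\ge\mathbb E_{\pi'}[r_h+P_h\hat V_{h+1}+e_h\mid s],\tag{3}$$
with equality when $\pi'=\pi$. Thus $Z_h=2H-\hat V_h(s_h)$ lies in $[0,4H]$ and satisfies $\mathbb E[Z_{h+1}\mid s_h]\ge Z_h-1$. It follows that
$$\sum_h\mathbb E\,\mathrm{Var}_{x_h}\hat V_{h+1}\le\sum_h\mathbb E(Z_{h+1}-Z_h)^2\le\sum_h\big(\mathbb EZ_{h+1}^2-\mathbb EZ_h^2+8H\big)\le24H^2.$$

By (2) and Cauchy–Schwarz, $\sum_h\mathbb E|e_h|\le\alpha\sqrt{32H^3}\le\varepsilon/2$. Summing (3) gives $V_1^{\pi'}\le\hat V_1+\varepsilon/2$ and $V_1^\pi\ge\hat V_1-\varepsilon/2$. ∎

## Appendix B. Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

Let $D$ be the largest power of two below $cL/\log^4L$, and let $Q=L^2$.

**Step 1: two graphs.** We need directed acyclic graphs of in-degree at most two, with integer node weights $\ell_t\ge1$ of total $O(D\log D)$, such that

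> deleting nodes of total weight at most $D$ leaves a path with at least $D$ edges. (4)

For Graph I, start with the graph of Lemma C.1. Replace each vertex by a nonempty chain with one node for each incoming edge, and attach its outgoing edges to the last node (Alwen, Blocki and Pietrzak, 2017). Give all nodes weight one. Deleting $D$ nodes damages at most $D$ chains, so (4) holds.

For Graph II, define a level-$j$ block on an input node $s$ recursively. At level $0$, it is one node of weight one with parent $s$. At level $j$, it consists of:

- a level-$(j-1)$ block on $s$, with output $s'$;
- a level-$(j-1)$ block on $s'$, with output $s''$;
- an output node of weight $2^j$, with parents $s$ and $s''$.

Suppose the input and output of a block survive, and weight $w$ is deleted inside it. We claim that they are joined by a surviving path with at least $2^j-2w$ edges. If $s'$ or $s''$ is deleted, then $2^j-2w\le0$ and the direct edge suffices. Otherwise, concatenate the two paths given by induction and the last edge.

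Graph II is a block with $2^j=4D$ on a source of weight $4D$, so it satisfies (4). Its total weight is $(j+2)2^j$. Evaluating it in the order of construction requires keeping only $O(\log D)$ nodes at a time.

**Step 2: a coloring with a hidden tip.** Put $I=Q+2$, $w=1/(2400LQ)$ and $w'=w/(8I)$. Let $\zeta_0,\dots,\zeta_{I-1}$ be independent and uniform on $[1/4,3/4]$, and let $\zeta_I=1$. Let $Z$ be the piecewise linear function that takes the value $\zeta_i$ at $X_i=\frac12+\frac i{2I}$ and equals $\zeta_0$ on $[0,\frac12]$. For $(X,Y)\in[0,1]^2$, write $\Delta=Y-Z(X)$ and define two bits by

$$\begin{aligned}\chi_1=1&\iff X\ge1-w',\ \text{ or }\ X\ge\tfrac12\text{ and }-3w\le\Delta\le w,\\ \chi_2=1&\iff Y\ge1-w',\ \text{ or }\ X\ge\tfrac12\text{ and }-w\le\Delta\le3w.\end{aligned}$$

Then $\chi_1=X$ when $X$ is Boolean, and $\chi_2=Y$ when $Y$ is Boolean. A *tip* is a point with $\frac12\le X\le\frac12+w'$ and $|\Delta|\le3w$.

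*Claim 1. If both bits are nonconstant on a set $U$ of $\ell_\infty$-diameter at most $w'$, then $U$ contains a tip.*

The function $Z$ is $2I$-Lipschitz, so $\Delta$ varies by at most $w/2$ on $U$.

- Suppose $U$ meets the strip $X\ge1-w'$. Then $\Delta\le w/2$ on $U$, so a point with $\chi_1=0$ has $\Delta<-3w$. Hence $\Delta<-5w/2$ and $Y<1-w'$ on $U$. This makes $\chi_2$ zero on $U$, a contradiction.
- Suppose $U$ meets the strip $Y\ge1-w'$ but not the first strip. Then $\Delta\ge-w$ on $U$. A point with $\chi_2=0$ has $\Delta>3w$; when $X<\frac12$, this follows from $\zeta_0\le3/4$. Hence $\Delta>5w/2$ on $U$. This makes $\chi_1$ zero on $U$, again a contradiction.

So $U$ meets neither strip. On $X\ge\frac12$, the values of $\Delta$ at which $\chi_1$ and $\chi_2$ change are at least $2w$ apart. Therefore $U$ has a point with $X<\frac12$, and any point of $U$ with $\chi_1=1$ is a tip.

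*Claim 2. An algorithm making $Q$ adaptive queries to $(\chi_1,\chi_2)$ queries a tip with probability at most $24wQ=1/(100L)$.*

Answer query $j$ truthfully if $X\ge X_{I-j}$, and otherwise answer using only the two strips. Query $j$ is then independent of $\zeta_0,\dots,\zeta_{I-j}$. If $\frac12\le X<X_{I-j}$, then $Z(X)$ is a convex combination of two of these variables, so it has density at most $4$. Thus $|\Delta|\le3w$ has probability at most $24w$. If none of these $Q$ events occurs, all answers are truthful and no tip is queried.

**Step 3: the programs.** Let $k=\lceil\log_2(400Q^2)\rceil$. Let $\Gamma$ be the least power of two with $\Gamma-1\ge1/w'$, and put $\theta=1/(36\Gamma)$. Independently for each node $t$, the function $O_t$ lists the bits of two objects:

- a coloring from Step 2, restricted to the grid of spacing $1/(\Gamma-1)$;
- an independent uniformly random function $F_t:\{0,1\}^{4k}\to\{0,1\}^k$.

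Addresses of length $p=O(\log L)$ suffice. We build the programs from three routines.

*Calls.* To call $O_t$ on registers $z_1,\dots,z_p$, compute $z_j^1$ and $z_j^0$ by thresholding $(z_j-\frac23)/2$ and $(\frac13-z_j)/2$. At least one of the two is always $0$. Execute $\ell_t$ groups of lookups on these pairs. Compute the XOR of each group by thresholds, which implement NAND exactly on Boolean inputs. Keep a running average of the XORs, and finally threshold it at $1/2$.

If the inputs form a Boolean address $a$ and node $t$ has fewer than $\ell_t/3$ faults, the call returns $O_t(a)$.

*Arbiters.* An arbiter takes $X,Y\in[0,1]$. For each $j\in[5]$, it computes the binary digits of $\lfloor(\Gamma-1)X+j/6\rfloor$ and $\lfloor(\Gamma-1)Y+j/6\rfloor$ by successive comparisons, with each form scaled by $1/(3\Gamma)$. It calls $\chi_1$ and $\chi_2$ at the five grid points with these indices. Its two outputs are the majorities, obtained by thresholding $(\text{sum}-\frac52)/8$.

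The digits are exact unless the number being rounded is at distance less than $1/12$ from an integer. This happens for at most one $j$ in each coordinate. So at least three grid points are exact, and they form a set of diameter at most $w'$. If the calls are correct, it follows that:

- a Boolean input is returned unchanged;
- by Claim 1, at least one output is Boolean, unless a tip is called.

*Nodes.* Each node produces a label of $2k$ numbers. It reads the $4k$ numbers in the labels of its parents, using zeros for a missing parent. It applies an arbiter to every pair of these numbers in turn, replacing the pair by the outputs. It then makes two copies of the vector, by thresholding at $1/3$ and at $2/3$. It calls $F_t$ on both copies, and the two results form the label.

Program I evaluates Graph I and keeps the labels in cells. Program II evaluates Graph II and keeps its $O(\log D)$ live labels in registers. Both use $O(\log^2L)$ registers. Node $t$ takes $O(\ell_t\log^3L)$ instructions, so the length is $O(D\log^4L)$, which is at most $L/10$ for small $c$.

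**Step 4: counting rounds.** Add one last round, in which the algorithm queries every Boolean address called in its output. It now uses at most $D$ rounds and $Q$ queries. Let a query to one bit of $F_t(a)$ reveal all of $F_t(a)$. Consider two events.

1. A tip of an unopened node is queried. Apply Claim 2 to each node until it is opened. A union bound gives probability at most $1/100$.
2. A value of $F_s$, when first revealed at an unopened node $s$, equals one of the four $k$-bit blocks of an $F$-query from the same or an earlier round. This has probability at most $4Q^22^{-k}\le1/100$.

Suppose neither event occurs, and the output is a run with at most $D/6$ faults for some consistent tables. Call $t$ *sound* if it is never opened and has fewer than $\ell_t/3$ faults. The other nodes have total weight at most $D/2+D/2$. By (4), there is a path of $D+1$ sound nodes.

At a sound node, the arbiters preserve the Boolean inputs and leave at most one non-Boolean number. Hence one of the two copies is a Boolean word $a_t$ that agrees with all Boolean inputs. The corresponding half of the label is $F_t(a_t)$, and $(t,a_t)$ has been queried.

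For an edge $s\to t$ of the path, $F_s(a_s)$ is therefore a block of $a_t$. Since event 2 does not occur, $(t,a_t)$ is first queried in a strictly later round than $(s,a_s)$. The path thus requires $D+1$ rounds, a contradiction. ∎

### B.2 Proof of Lemma A.2

Let $\pi$ be an $\varepsilon$-CCE, and write $V_i$ for its value functions. Through the feeder, every named state at every step from 3 on is reached with probability at least $L^{-2}$. Since the game is turn-based,

> from any such state, no player can gain more than $L^2\varepsilon\le\tau^3$ by deviating. (5)

**Step 1: the run.** For each instruction other than an average, let $\bar y$ be the probability that $\pi$ chooses $y=1$. Define the result to be $\bar y$, rounded to $0$ or $1$ if it is within $\tau$ of that value. Compute averages exactly.

Put $\omega=2\tau L$. Every register state $z$ satisfies
$$|V_2(z)-\text{content of }z|\le\omega,\qquad|V_1(z)|\le\omega,\tag{6}$$
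where the content is that produced by the instructions whose slots are still to begin. Indeed, after the choice of $y$ at a register, play avoids the sink with probability at most $\tau$. Averages preserve (6).

Suppose a tester's two actions differ in value by at least $\tau\theta/2$. By (5), she takes the better one with probability at least $1-\tau$. Then $V_1(\text{test})$ has the corresponding sign and magnitude at least $1/2$. By (5) again, the result of the instruction equals her better action.

For a threshold, the difference in value is $\tau(f\pm\omega)$ by (6). For a load, it is $\tau(2\bar y-1\pm\omega)$, where $\bar y$ belongs to the store instruction that wrote the cell. At a store instruction with input $z$, player 2's two actions differ by $\tau(V_2(z)-\frac12)$, so (5) shows that Boolean values are stored exactly. The results therefore form a run.

**Step 2: claims are rare.** Fix a lookup. By (6), a claim of $a$ is worth
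$$\frac1p\sum_jz_j^{a_j}-1+g\pm\omega$$
to player 2. This is always at most $g+\omega$. At most one address $a^*$ has all $z_j^{a_j^*}>0$, and every other claim is worth at most $-g+\omega$. By always passing, player 2 guarantees $-g/10$ from main. So (5) gives $V_2(\text{main})\ge-g/5$.

Call a move at a signal a *blunder* if another move is better for her by at least $g/2$. The density (1) is at least $\rho/2$. By (5), blunders have probability at most $4\tau^3/(g\rho)\le\tau/2$ under a uniform signal, and hence at most $\tau$ under every $(u,x)$.

Claims other than $a^*$ are blunders. With $u=\psi(a^*)$, or any $u$ if $a^*$ does not exist, a claim therefore has probability at most $q+\tau$. Player 1 can choose such a $u$ at every lookup. By (5) and (6), $V_1(\text{main})\ge0.4L$ throughout the slots. Applying (5) and (6) to a single slot then shows that, under $\pi$, the probability of a claim in that slot, starting from main, is at most $2q$. Consequently
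$$V_2(\text{main})\le g/10+2qL(g+\omega)\le g/5.$$

**Step 3: a fault requires a wrong choice of $x$.** Let $\bar x$ be the probability of $x=1$. At step $h+2$ of the slot,
$$V_2(\text{main})-V_2(\text{bypass})=\frac{(2\bar x-1)g}{10L}+E,$$
where $E$ is player 2's expected gain from claiming rather than passing in this slot. By (5) and Step 2, $-\tau^3\le E\le4qg=g/(250L)$.

If $\bar x\ge3/4$, the difference is at least $g/(40L)\ge\theta/2$, and the result is $1$. Likewise, if $\bar x\le1/4$, the result is $0$. So at a fault addressed to $a$, player 1 chooses $x\ne b(a)$ with probability more than $1/4$.

**Step 4: wrong choices are costly.** At a lookup addressed to $a$, consider the rule "claim $a$ when admissible, and otherwise pass." Every departure from this rule is a blunder.

Under the rule, (1) shows that correcting $x$ to $b(a)$ lowers the claim probability by exactly $q\delta$, for every $u$. A claim costs player 1 at least $L/3$, so she gains at least $\delta/3000$.

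The densities for the two values of $x$ differ by at most $2^{p+1}\delta$. Blunders therefore change this gain by at most $2^{p+1}\delta\cdot2L\tau\le\delta/12000$. The true gain is at least $\delta/4000$.

Now let player 1 correct $x$ at all faults. The claim probability stays at most $3q$ in each slot, so main is reached in every slot with probability at least $1/4$. By the performance difference identity,
$$\varepsilon\ge(\text{number of faults})\cdot\frac14\cdot\frac14\cdot\frac\delta{4000}.$$
The number of faults is thus at most $64000\varepsilon/\delta\le D/6$. ∎

### B.3 Proof of Lemma A.3

Only the signs $\xi$ in (1) depend on the tables, so the emulator generates everything else itself. Given $v$, the density of $\xi$ is
$$1+\lambda\delta\sum_{a:\psi(a)=v}(-1)^{b(a)}\xi_a,$$
where $\lambda$ is known. If $v=u$, then $|\lambda|=1$, and we call the draw *strong*. Otherwise $|\lambda|\le\rho r$, and we call it *weak*. Whatever the action, a draw is strong with probability $q$, and it has any given class $v$ with probability at most $2/M$.

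**Step 1: independent signs.** Replace this density by $\prod_{a:\psi(a)=v}(1+\lambda\delta(-1)^{b(a)}\xi_a)$. The two densities differ by at most $(2^p\delta)^2$, and the product is at least $1/2$. Their KL divergence is thus at most $2(2^p\delta)^4$.

There are at most $LT_0\le L^3/\delta^2$ draws. Since $\delta\le\varepsilon\le L^{-C}$, the chain rule and Pinsker's inequality show that the replacement changes the joint law of the game and the interaction by at most $1/100$ in total variation.

**Step 2: tapes.** For each lookup and address, prepare two tapes of independent signs. The strong tape has mean $\delta(-1)^{b(a)}$, and the weak tape has mean $\rho r\delta(-1)^{b(a)}$. A draw of class $v$ reads the next entry of the appropriate tape for each address in that class. Multiplying each entry by an independent sign of known mean produces the required $\lambda$. The other coordinates of $\xi$ are uniform.

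The *head* consists of the first $2N$ strong entries and the first $N'=\lfloor N/(qr^2)\rfloor$ weak entries. Signs with means $\pm\eta$, where $\eta\le1/2$, have KL divergence at most $4\eta^2$. Since $\rho^2\le q$, the two possible laws of the head have divergence at most $12N\delta^2\le1/2$. Their total variation distance is at most $1/2$.

We may therefore write these laws as $\frac12P_*+\frac12P'_{b(a)}$, where $P_*$ does not depend on $b(a)$. Toss a fair coin to choose the component, and call the bit $b(a)$ *leaky* if the second component is chosen.

**Step 3: generating the tables on demand.** The emulator will *expose* certain pairs (lookup, class). It reads beyond the heads only in exposed pairs. A table bit is *needed* if it is leaky or its pair is exposed.

At a given address, any $\kappa-1$ bits of a group are uniform and independent of all the $O_t$. The emulator can thus draw needed bits uniformly until all $\kappa$ are needed. At that point it queries $O_t(a)$ and completes the parity. If a lookup has more than $M/2$ exposed classes, it opens the node instead and makes no further queries there. This reproduces the law of the tapes exactly.

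To count queries, fix a group and a set of at most $M/2$ classes for each of its lookups. Over the random maps and coins, each address has all its bits needed with probability at most $(3/4)^\kappa$, independently of the other addresses. Since $\kappa=10p$, the probability that at least $4M$ addresses do so is at most
$$\big(2^p(3/4)^\kappa\big)^{4M}\le2^{-1.2\kappa M}.$$
Take a union bound over at most $2^{\kappa M}$ choices of the sets and at most $L$ groups. With probability $1-o(1)$, the emulator makes at most $4ML\le L^2/2$ queries, however the pairs are exposed.

**Step 4(a): few rounds.** In each round of the learner, first generate all the classes $v$. Expose every pair whose strong count now exceeds $2N$ or whose weak count exceeds $N'$. Make one round of queries, and then generate the signs.

By a Chernoff bound, with probability $1-o(1)$ there are at most $2qDT_0$ strong draws. The number of exposed pairs is then at most
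$$\frac{2qDT_0}{2N}+\frac{DT_0}{N'}\le\frac{DM}4.$$
Hence at most $D/2$ nodes are opened.

**Step 4(b): online learning.** Split the episodes into batches of length $\lfloor N/(2q)\rfloor$. There are at most $M/2<D$ batches. Before each batch, expose every pair with more than $N$ strong draws so far, and make one round of queries.

An episode contains at most one draw per lookup. By Chernoff bounds, with probability $1-o(1)$:

- every lookup has at most $N$ strong draws in every batch;
- every pair has at most $N'$ weak draws in total.

Unexposed pairs then stay within their heads. Each lookup has at most $NM/2$ strong draws, and so at most $M/2$ exposed classes. No node is opened.

In both cases, the emulator stops if one of the stated bounds fails. Together with Step 1, the total error is at most $1/50$. ∎

### B.4 Proof of Lemma A.4

Add two absorbing states, top and fail, each with its own coordinate. They pay every player $+1$ and $-1$ respectively. Let $V^\pi$ denote the values of this non-robust game.

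To obtain the robust game, replace each factor $\mu$, except that of fail, by $(1-\sigma)\mu+\sigma\mathbf 1_{\rm top}$, where $\mathbf 1_{\rm top}$ is the point mass at top. Replace each reward $r_{i,h}$ with $h\le L$ by $(1-\sigma)^{L-h}(1+r_{i,h})/2$. Pay nothing after step $L$. We claim that every Markov policy satisfies
$$V_{i,h}^{\pi,\sigma}=\tfrac12(1-\sigma)^{L-h}\big(L-h+1+V_{i,h}^\pi\big).\tag{7}$$

Assume (7) at step $h+1$, and call that function $V$. It is nonnegative, vanishes at fail, and is largest at top. A perturbation of total variation $\sigma$ lowers its mean by at most $\sigma V(\text{top})$. Moving the added mass from top to fail attains this bound. Hence the robust backup of each factor equals $(1-\sigma)\mathbb E_\mu V$. For the factor of fail, both sides are zero. This proves (7) at step $h$.

By (7), the gaps are multiplied by $(1-\sigma)^{L-1}/2\ge1/(2e)\ge1/6$. The fail state has value zero and the initial state has positive value. To generate a nominal transition from any state other than fail, divert the old transition to top with probability $\sigma$. ∎

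## Appendix C. Auxiliary results

**Lemma C.1 (Erdős, Graham and Szemerédi, 1975).** For every large $D$, there is a directed acyclic graph with $O(D)$ vertices and $O(D\log D)$ edges in which deleting any $D$ vertices leaves a directed path with $D$ edges.

**Lemma C.2 (Estimation from a spanner).** Fix a step $h$ and a known finite-dimensional space $\mathcal H$ of functions on states, and let $m=d\dim\mathcal H$. Let $\mathcal X$ be a known set of pairs $(x,f)$ with $f\in\mathcal H$, $\mathrm{Var}_xf\le1$ and $\|f\|_\infty\le B$. For $\alpha,\delta'\in(0,1)$, one round of
$$O\big((m^3/\alpha^2+m^2B/\alpha)\log(2m/\delta')\big)$$
samples yields a linear functional $\Lambda$ on $\mathbb R^d\otimes\mathcal H$ such that, with probability at least $1-\delta'$,
$$|\Lambda(\phi(x)\otimes f)-P_hf(x)|\le\alpha\qquad\text{for all }(x,f)\in\mathcal X.$$

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). The vectors $\phi(x)\otimes f$ form a bounded set. Among them, choose a basis of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every vector of the set has coefficients in $[-2,2]$ in this basis.

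Estimate $P_hf(x)$ at each basis pair by a sample mean. Bernstein's inequality gives accuracy $\alpha/(2m)$ at all of them within the stated budget. Extend these estimates linearly to define $\Lambda$. Since $P_hf(x)=\sum_j\phi_j(x)\mathbb E_{\mu_{h,j}}f$ is linear in $\phi(x)\otimes f$, the error on $\mathcal X$ is at most $\alpha$. ∎
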